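# A Sharp Tractability Threshold in Multitask LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how similar the tasks in multitask linear quadratic regulation (LQR) must be for a good common controller to be efficiently computable. Let $\eta$ be the smallest normalized optimality gap that one controller attains on all tasks, and let $\tau$ bound the effective horizon of the task-optimal closed loops. We prove that, as $\tau$ grows, the problem has a sharp computational threshold at $\eta=\pi^2/(4\log\tau)$. Below any fixed fraction of this level, convex optimization returns a controller whose gaps are within a constant factor of $\eta$. This holds regardless of the dimensions, the number of tasks, and the distance between their parameters. At any fixed multiple of this level greater than one, even finding a common stabilizing controller is NP-hard. When performance is measured from the worst initial state, the threshold is $\pi^4/(4\log^2\tau)$. We also show that reweighted policy gradient converges linearly to a global optimum up to a constant fraction of the first threshold.

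## 1 Introduction

Multitask reinforcement learning seeks one policy that serves many tasks. Given $N$ tasks with costs $J^{(1)},\dots,J^{(N)}$, the usual method is to run policy gradient on
$$J_{\mathrm{avg}}(K):=\frac1N\sum_{i=1}^N J^{(i)}(K),\tag{1}$$
with the aim of obtaining a controller that is nearly optimal on every task. Guarantees require the tasks to be similar. For LQR, Stamouli, Toso, Tsiamis, Pappas, and Anderson [1] showed that measuring similarity by parameter distances is very conservative. They proposed closed-loop measures, based on bisimulation, that can be computed by convex optimization.

In this paper, we ask how far that program can go. The weakest possible closed-loop assumption is that some unknown controller is nearly optimal on every task. We find the level up to which this assumption alone can be certified and exploited in polynomial time. Our contributions are:

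- We bound the phase of the return difference between a near-optimal and the optimal controller. The bounds are dimension-free and have asymptotically optimal constants (Theorem 1).
- We define a heterogeneity measure that is computable by convex optimization and needs no common stabilizing controller as input. Below the threshold, it equals the best achievable gap up to a constant factor, and computing it produces a controller (Theorem 2).
- Above the threshold, we prove that collections with a near-optimal common controller are NP-hard to distinguish from collections with no common stabilizing controller. Hence no efficiently computable measure covers an asymptotically larger range, unless P = NP (Theorem 3).
- We show that policy gradient, started from a merger of the task-optimal controllers, finds a global optimum when the heterogeneity is of order $1/\log\tau$ (Theorem 4).

All proofs are in Appendix A, and the computation is described in Appendix B. We first review the closest work.

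**Policy Gradient Methods.** Policy gradient converges globally for a single LQR task [2]. For several tasks, [1], [3], [4] bound its task-specific gaps up to a heterogeneity term. Convergence to the multitask optimum is proved in [5], [6] for systems with close parameters. In [5], the admissible distance decays as $\operatorname{tr}(P_\star)^{-11/2}$, where $P_\star$ is the Riccati solution, and the authors ask whether such a condition is fundamental. The analysis in [7] uses a mismatch ratio instead, which is evaluated once the minimizer is known. Our conditions involve only the achievable performance and the logarithm of the horizon.

**Positive Realness and Hankel Operators.** Strict positive realness relative to a chosen central polynomial is a classical convex sufficient condition for stability [8]. We use this condition with each task's optimal closed loop as the center. What we add is that it is also *necessary* for near-optimality, up to a sharp level. The proof treats the cost as a weighted Hankel norm, in the spirit of Helson and Szegő [9]. It also uses the standard growth estimate for Dirichlet functions and Landau's factorization for coefficient sums [10].

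**Complexity of Stabilization.** Simultaneous stabilization by static output feedback is NP-hard [11], as is its single-plant version [12], [13]. These results carry no promise on LQR performance. As in [13], our reduction has subsystems for variables and subsystems for constraints. The new requirement is that both values of a variable be nearly optimal, at the smallest gap that Theorem 1 permits. To reach that gap, we reduce from the promise problem of Austrin, Guruswami, and Håstad [14].

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. We set $\operatorname{Re}M=(M+M^*)/2$ and $\|F\|_\infty=\max_{|\zeta|=1}\|F(\zeta)\|$. Logarithms are natural.

## 2 Problem Formulation

We adopt the model of [1], with positive definite state costs. Task $i\in\{1,\dots,N\}$ has stabilizable dynamics
$$x_{t+1}=A^{(i)}x_t+B^{(i)}u_t,\qquad x_t\in\mathbb R^{d_x},\quad u_t\in\mathbb R^{d_u},$$
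cost matrices $Q^{(i)},R^{(i)}\succ0$, and a zero-mean initial state with covariance $\Sigma_0^{(i)}\succ0$. The cost of a stabilizing policy $u_t=-Kx_t$ is
$$J^{(i)}(K)=\mathbf E\sum_{t\ge0}\big(x_t^\top Q^{(i)}x_t+u_t^\top R^{(i)}u_t\big)=\operatorname{tr}\big(P_K^{(i)}\Sigma_0^{(i)}\big),$$
where $x^\top P_K^{(i)}x$ is the cost from the initial state $x$. Let $\mathcal K_{\mathrm{stab}}$ be the set of controllers that stabilize all tasks. It may be empty.

Let $K_\star^{(i)}$ and $P_\star^{(i)}$ be the optimal controller and the Riccati solution of task $i$, and set
$$A_\star^{(i)}=A^{(i)}-B^{(i)}K_\star^{(i)},\qquad H^{(i)}=R^{(i)}+B^{(i)\top}P_\star^{(i)}B^{(i)},\qquad \mu_i=\lambda_{\min}\big(P_\star^{(i)}\Sigma_0^{(i)}\big).$$
We study the *mean gap* and the *worst-case gap*:
$$g_i(K)=\frac{J^{(i)}(K)-J^{(i)}(K_\star^{(i)})}{\mu_i},\qquad \bar g_i(K)=\max_{x\ne0}\frac{x^\top P_K^{(i)}x}{x^\top P_\star^{(i)}x}-1.\tag{2}$$
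Both are $+\infty$ if $K$ does not stabilize task $i$. The first is the gap studied in [1], made dimensionless. Under the common normalization $Q^{(i)},\Sigma_0^{(i)}\succeq I$, it is at most the unnormalized gap. For the second, $1+\bar g_i(K)$ is the competitive ratio of $K$ over all initial states.

We say that the tasks have *horizon* $\tau\ge1$ if
$$P_\star^{(i)}\preceq\tau Q^{(i)},\qquad i=1,\dots,N.$$
The optimal cost-to-go then contracts by a factor of at most $1-1/\tau$ per step. If $Q^{(i)}\succeq I$, one may take $\tau=\max_i\|P_\star^{(i)}\|$. The gaps, the horizon, and $\mu_i$ do not depend on the choice of coordinates.

### 2.1 Limitations of Existing Task Heterogeneity Measures

Tasks with distant parameters can be perfectly compatible.

**Example 1 (Scalar Tasks).** For $|b|\ge1$, let $A=b+1/(4b)$, $B=b$, $Q=3-1/(4b^2)$, and $R=1$. Substitution in the Riccati equation gives $P_\star=4$ and $K_\star=1$ for every $b$. Any collection of these tasks has horizon $2$ and a controller that is optimal for all of them. Their parameters can be arbitrarily far apart.

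The bisimulation measure $b_{ij}(K)$ of [1] avoids parameter distances, but it is evaluated at a given $K\in\mathcal K_{\mathrm{stab}}$. Moreover, the proof of [1, Theorem 1] also shows that
$$b_{ij}(K)^2\ge2\|\nabla J^{(i)}(K)\|_F^2+2\|\nabla J^{(j)}(K)\|_F^2.$$
So even for identical tasks, the measure is small only at a controller that is already nearly stationary for both. It leaves open whether a good common controller can be found when one exists.

### 2.2 Toward an Intrinsic Notion of Task Heterogeneity

**Definition 1 (Intrinsic Heterogeneity).** The mean and worst-case intrinsic heterogeneities are
$$\eta=\inf_K\max_i g_i(K),\qquad \bar\eta=\inf_K\max_i\bar g_i(K).\tag{3}$$

When finite, these infima are attained, because LQR costs have compact sublevel sets [15]. Every valid bound on the largest task-specific gap of a common controller is at least the corresponding quantity in (3). Our goal is to decide when these quantities can be approximated efficiently. The critical levels turn out to be
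$$\eta_c(\tau)=\frac{\pi^2}{4\log\tau},\qquad \bar\eta_c(\tau)=\frac{\pi^4}{4\log^2\tau}.\tag{4}$$

## 3 Phase-Based Task Heterogeneity

In Subsection 3.1, we show that a near-optimal controller has small phase relative to the optimal one. In Subsection 3.2, we turn this into a computable measure.

### 3.1 Phase Bounds for Near-Optimal Controllers

Fix a task and omit its index. For any $K$, let $\Delta=K-K_\star$ and define the *relative return difference*
$$F_K(z)=I+zH^{1/2}\Delta(I-zA_\star)^{-1}BH^{-1/2}.\tag{5}$$
It is affine in $K$ and analytic near the closed unit disc. We measure its gain and phase together.

**Definition 2 (Distortion).** Give a piecewise smooth path $y(\cdot)$ in $\mathbb C^{d_u}\setminus\{0\}$ the length $\int\|y'\|/\|y\|$, and let $\operatorname{dist}$ be the induced metric. The distortion of an invertible matrix $M$ is $\operatorname{dis}M=\sup_{y\ne0}\operatorname{dist}(y,My)$.

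The length of a path bounds both the change in $\log\|y\|$ and the real angle through which $y$ turns. Hence $\operatorname{dis}M\le\phi$ implies
$$\|M^{\pm1}\|\le e^\phi,\qquad\|M-I\|\le e^\phi-1,\qquad \operatorname{Re}M\succeq e^{-\phi}\cos\phi\;I\quad\text{if }\phi<\pi/2.\tag{6}$$

**Theorem 1 (Phase Bounds).** *Consider a task with horizon $\tau$, a controller $K$, and $|\zeta|=1$.*

*(a) If $g(K)<1$, then*
$$\operatorname{dis}F_K(\zeta)\le\sqrt{g(K)\log\tau}-\log\big(1-\sqrt{g(K)}\big).$$

*(b) There are absolute constants $C$ and $\tau_1$ such that, if $\tau\ge\tau_1$ and $\bar g(K)\le25/\log^2\tau$, then*
$$\operatorname{dis}F_K(\zeta)\le\sqrt{\bar g(K)}\,\Big(\frac{\log\tau}{\pi}+C\sqrt{\log\tau}\Big).$$

The levels (4) are those at which the leading terms of these bounds equal $\pi/2$.

### 3.2 Task Heterogeneity via Convex Certificates

Define
$$m(K)=\min_{|\zeta|=1}\lambda_{\min}\big(\operatorname{Re}F_K(\zeta)\big),\qquad Y_K=\sum_{t\ge0}(A_\star^t)^\top\Delta^\top H\Delta A_\star^t,$$
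and the quadratic models of the gaps
$$q(K)=\operatorname{tr}(Y_K\Sigma_0)/\mu,\qquad\bar q(K)=\lambda_{\max}(P_\star^{-1}Y_K).$$
The function $m$ is concave, while $\sqrt q$ and $\sqrt{\bar q}$ are norms of $\Delta$. All three are finite for every $K$.

**Lemma 1.** *If $m(K)>0$, then $K$ is stabilizing and $g(K)\le q(K)/m(K)^2$. Every stabilizing $K$ satisfies $q(K)\le\|F_K\|_\infty^2\,g(K)$. Both statements also hold for $\bar g$ and $\bar q$.*

**Definition 3 (Phase-Based Task Heterogeneity).** Restoring the task indices, let
$$h=\inf\Big\{\max_i\frac{q_i(K)}{m_i(K)^2}\;:\;m_i(K)>0\text{ for all }i\Big\}.$$
Define $\bar h$ in the same way from $\bar q_i$.

For $t>0$, we have $h<t^2$ exactly when the convex constraints
$$\sqrt{q_i(K)}<t\,m_i(K),\qquad i=1,\dots,N,\tag{7}$$
are feasible. By the Kalman–Yakubovich–Popov lemma, they can be written as linear matrix inequalities. Their data come from solving each task separately.

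## 4 The Tractability Threshold in Multitask LQR

We now state the main results. Let $\kappa(\phi)=e^{4\phi}/\cos^2\phi$. Statements about running time refer to the Turing model with rational data.

**Theorem 2 (Tractability Below the Threshold).** *Consider any collection of tasks with horizon $\tau$.*

*(a) We always have $\eta\le h$ and $\bar\eta\le\bar h$. If $\eta<1$ and $\phi:=\sqrt{\eta\log\tau}-\log(1-\sqrt\eta)<\pi/2$, then*
$$\eta\le h\le\kappa(\phi)\,\eta.$$

*(b) Fix $\theta\in(0,1)$ and let $C_\theta=\kappa(\pi\theta^{1/4}/2)$. There is $\tau_\theta$ such that, for $\tau\ge\tau_\theta$,*
$$\eta\le\theta\,\eta_c(\tau)\quad\Longrightarrow\quad h\le C_\theta\,\eta.$$
*Under the same condition, for any $\varepsilon\in(0,1)$, a controller $K\in\mathcal K_{\mathrm{stab}}$ with $\max_ig_i(K)\le C_\theta\eta+\varepsilon$ can be computed in time polynomial in the input length, $\tau$, and $\log(1/\varepsilon)$. The same statements hold for $\bar\eta,\bar\eta_c,\bar h,\bar g_i$.*

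Part (a) is not asymptotic. For $\tau=10^6$, it shows that (7) yields a common stabilizing controller whenever $\eta\le0.1$, and that $h\le2\eta$ whenever $\eta\le10^{-3}$. In part (b), $C_\theta\to1$ as $\theta\to0$.

**Theorem 3 (Hardness Above the Threshold).** *Fix $\theta>1$. For every sufficiently large integer $\tau$, it is NP-hard to distinguish the following two cases, for collections with horizon $\tau$, two inputs, and $\mu_1=\dots=\mu_N=1$:*

*(i) $\eta\le\theta\,\eta_c(\tau)$ and $\bar\eta\le\theta\,\bar\eta_c(\tau)$;*

*(ii) $\mathcal K_{\mathrm{stab}}=\emptyset$.*

Stability of a rational matrix can be tested in polynomial time. Thus, unless P = NP, no polynomial-time algorithm finds a common stabilizing controller under the promise (i). Likewise, an upper bound on $\eta$ that is computable in polynomial time must be infinite on some collection satisfying (i).

The proof builds a task with two near-optimal controllers whose return differences turn by slightly more than $\pi/2$ in opposite directions. Their midpoint is destabilizing, so the task encodes a binary choice.

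We next turn to policy gradient. For $\beta>0$, let
$$\mathcal J_\beta(K)=\frac1\beta\log\Big(\frac1N\sum_ie^{\beta g_i(K)}\Big),\qquad\mathcal J_0(K)=\frac1N\sum_ig_i(K).$$
Let $\mathcal Q_\beta$ be the same expression with $q_i$ in place of $g_i$. It is strongly convex on the whole space. Consider
$$K_0=\operatorname*{argmin}_K\mathcal Q_\beta(K),\qquad K_{n+1}=K_n-\alpha\nabla\mathcal J_\beta(K_n).\tag{8}$$
In the next theorem, each $\mu_i$ may be replaced throughout by any smaller positive number. With a common value and $\beta=0$, (8) is vanilla policy gradient on (1), and $K_0$ solves a linear system. For $\beta>0$, the update gives more weight to tasks with larger gaps. This entropic weighting was proposed for the raw costs in [5].

**Theorem 4 (Global Optimality of Multitask Policy Gradient).** *Let $\ell=1+\sqrt{\log\tau}$, $\varepsilon_0=\inf_K\sum_ig_i(K)$, and $\varepsilon_\beta=\eta+\beta^{-1}\log N$ for $\beta>0$. Fix $\beta\ge0$ and assume that*
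$$\varepsilon_\beta\le\frac1{160\,\ell^2}.$$
*Then $\mathcal E=\{K:\max_iq_i(K)\le1/(36\ell^2)\}$ is contained in $\mathcal K_{\mathrm{stab}}$. The function $\mathcal J_\beta$ has a unique global minimizer $K_\infty$ over $\mathcal K_{\mathrm{stab}}$, and $\max_ig_i(K_\infty)\le\varepsilon_\beta$.*

*If $0<\alpha\le1/\max_{\mathcal E}\|\nabla^2\mathcal J_\beta\|$, then all iterates (8) satisfy $\max_ig_i(K_n)\le\frac52\varepsilon_\beta$, and*
$$\mathcal J_\beta(K_n)-\mathcal J_\beta(K_\infty)\le(1-\alpha\sigma)^n\big(\mathcal J_\beta(K_0)-\mathcal J_\beta(K_\infty)\big),$$
*where $\sigma=\min_i\lambda_{\min}(R^{(i)})\lambda_{\min}(\Sigma_0^{(i)})/(4\mu_i)$.*

**Remark 1 (Result Interpretation).** Theorems 2 and 3 locate the threshold, including its constant, as $\tau\to\infty$. Since the levels (4) tend to zero, no fixed positive gap makes the problem tractable for all horizons. Theorem 4 does not reach the sharp constant, but it has the right order. If $\eta<1/(160\ell^2)$, then taking $\beta$ large makes policy gradient attain $\eta$ to any accuracy. For $\beta=0$, the hypothesis bounds the sum of the gaps. A bound on their average cannot replace it: for any fixed $c>0$, Theorem 3 remains true with $\varepsilon_0\le N^c$ added to case (i).

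## 5 Future Work

Our hard instances use many tasks, with task-dependent cost and covariance matrices. The threshold may differ for a fixed number of tasks, or when only the dynamics vary. It also remains to find the best approximation factor between the ranges of Theorems 4 and 2. Model-free versions of (7) and (8), and extensions to multitask LQG [4], are further directions.

# Appendix

## A Proofs

For a single task, we write $A_K=A-BK$. Except in the reduction of Subsection A.4, we choose state and input coordinates in which $P_\star=I$ and $H=I$. Then $Q\succeq I/\tau$ and $\Sigma:=\Sigma_0/\mu\succeq I$. The latter is the only property of $\mu$ used in the upper bounds.

The Riccati equation gives, for all complex $x$ and $u$,
$$x^*Qx+u^*Ru+\|Ax+Bu\|^2=\|x\|^2+\|u+K_\star x\|^2.\tag{9}$$
Let $K$ be stabilizing, and let $\mathcal O_K$ be the block column with entries $\Delta A_K^t$, $t\ge0$. Summing (9) along a trajectory gives $P_K-I=\mathcal O_K^\top\mathcal O_K$. Thus
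$$\bar g(K)=\|\mathcal O_K\|^2\le\|\mathcal O_K\|_F^2\le\|\mathcal O_K\Sigma^{1/2}\|_F^2=g(K).\tag{10}$$

### A.1 Proof of Lemma 1

From $I-zA_K=I-zA_\star+zB\Delta$, we obtain
$$\det(I-zA_K)=\det(I-zA_\star)\det F_K(z),\tag{11}$$
$$F_K(z)\,\Delta(I-zA_K)^{-1}=\Delta(I-zA_\star)^{-1}.\tag{12}$$
By (11), $K$ is stabilizing exactly when $F_K$ is invertible on the closed unit disc. In that case, (12) and Parseval's identity give
$$P_K-I\preceq\|F_K^{-1}\|_\infty^2\,Y_K,\qquad Y_K\preceq\|F_K\|_\infty^2\,(P_K-I).$$
If $m(K)>0$, the minimum principle for harmonic functions gives $\operatorname{Re}F_K\succeq m(K)I$ on the closed disc. Hence $F_K$ is invertible there and $\|F_K^{-1}\|_\infty\le1/m(K)$. Taking traces against $\Sigma$, or largest eigenvalues, proves the lemma. ∎

### A.2 Proof of Theorem 1

**Distortion.** The triangle inequality gives $\operatorname{dis}(MM')\le\operatorname{dis}M+\operatorname{dis}M'$, and symmetry gives $\operatorname{dis}M^{-1}=\operatorname{dis}M$. The path $s\mapsto y+sEy$ shows that
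$$\operatorname{dis}(I+E)\le-\log(1-\|E\|)\qquad\text{if }\|E\|<1.\tag{13}$$
Let $M(s)$ be a smooth path of invertible matrices with $M(0)=I$. Then $y(s)=M(s)^{-1}y$ satisfies $y'=-M^{-1}M'y$, so
$$\operatorname{dis}M(r)\le\int_0^r\|M(s)^{-1}M'(s)\|\,ds.\tag{14}$$

**Kernels.** Let $\Gamma(z,w)=\sum_{j,k\ge0}\Gamma_{jk}z^jw^k$ be analytic near the closed bidisc. Write $[\Gamma]$ for the block matrix $(\Gamma_{jk})$, acting on square-summable sequences. We use three elementary facts.

- (K1) $\|[\Gamma]\|_F^2$ is the mean of $\|\Gamma(z,w)\|_F^2$ over $|z|=|w|=1$.
- (K2) Left multiplication by an analytic $G(z)$ multiplies either norm of $[\Gamma]$ by at most $\|G\|_\infty$. Replacing $(z,w)$ by $(\varrho z,\varrho w)$, with $0<\varrho\le1$, increases neither norm.
- (K3) $\|\Gamma(z,z)\|\le\|[\Gamma]\|/(1-|z|^2)$.

For $F$ analytic and invertible near the closed disc, define
$$\Gamma_F(z,w)=F(z)^{-1}\frac{F(z)-F(w)}{z-w},\qquad\text{so that}\qquad\Gamma_F(z,z)=F(z)^{-1}F'(z).$$
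Let $\psi$ be an automorphism of the disc, $M$ a constant invertible matrix, and $G=M\,F\circ\psi$. Then
$$\Gamma_G(z,w)=\sqrt{\psi'(z)}\;\Gamma_F(\psi(z),\psi(w))\,\sqrt{\psi'(w)}.$$
The map $f\mapsto\sqrt{\psi'}\,f\circ\psi$ is unitary on the Hardy space $H^2$. Therefore
$$\|[\Gamma_G]\|=\|[\Gamma_F]\|.\tag{15}$$

**The gap controls the kernel.** Setting $v=u+K_\star x$ in (9) gives
$$\|A_\star x+Bv\|^2+\|x\|^2/\tau\le\|x\|^2+\|v\|^2.$$
Summing this inequality along a trajectory from the zero state shows that $\mathcal C=[B,\ A_\star B,\ A_\star^2B,\dots]$ has norm at most one. Applying it to $x=\zeta(I-\zeta A_\star)^{-1}Bv$, for which $\|A_\star x+Bv\|=\|x\|$, gives
$$\|(I-\zeta A_\star)^{-1}B\|\le\sqrt\tau.\tag{16}$$
Write $F=F_K$. The resolvent identity and (12) give
$$\Gamma_F(z,w)=\Delta(I-zA_K)^{-1}(I-wA_\star)^{-1}B,\qquad[\Gamma_F]=\mathcal O_K\mathcal C.\tag{17}$$
Let $\gamma=\sqrt{\bar g(K)}$. By (10), we have $\|[\Gamma_F]\|\le\gamma$ and $\|[\Gamma_F]\|_F^2\le g(K)$.

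**From the circle to an inner radius.** Let $r=\sqrt{1-1/\tau}$, so that $1-r\le1/\tau$. By Cauchy–Schwarz,
$$\|\Delta(I-r\zeta A_K)^{-1}\|\le\|\mathcal O_K\|(1-r^2)^{-1/2}=\gamma\sqrt\tau.$$
Together with (16) and (17), this yields
$$\|F(r\zeta)^{-1}F(\zeta)-I\|=(1-r)\|\Gamma_F(r\zeta,\zeta)\|\le\gamma.$$
Hence, by (13),
$$\operatorname{dis}F(\zeta)\le\operatorname{dis}F(r\zeta)-\log(1-\gamma).\tag{18}$$

**Part (a).** Apply (14) to $F(s\zeta)$ and integrate term by term. Cauchy–Schwarz gives
$$\operatorname{dis}F(r\zeta)\le\sum_{j,k\ge0}\|(\Gamma_F)_{jk}\|_F\frac{r^{j+k+1}}{j+k+1}\le\|[\Gamma_F]\|_F\Big(\sum_{n\ge1}\frac{r^{2n}}n\Big)^{1/2}\le\sqrt{g(K)\log\tau}.$$
Now use (18) and $\gamma^2\le g(K)$.

**Part (b).** We divide the radius into pieces on which $F$ is nearly constant. Let
$$p=\big\lceil\sqrt{\log\tau}\,\big\rceil,\qquad\nu=\frac1p\log\frac{1+r}{1-r}\le\frac{\log(4\tau)}p,\qquad r_j=\tanh(j\nu/2),\qquad s=r_1.$$
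Then $r_0=0$ and $r_p=r$. For $0\le j<p$, put
$$G(z)=F(r_j\zeta)^{-1}F\Big(\zeta\frac{z+r_j}{1+r_jz}\Big)=\sum_{n\ge0}G_nz^n.$$
We have $G(0)=I$ and $G(s)=F(r_j\zeta)^{-1}F(r_{j+1}\zeta)$. By (15), $\|[\Gamma_G]\|\le\gamma$.

Let $\varrho=\sqrt s$. By (14), (K3), and (6), for $|z|\le\varrho$,
$$\|G(z)\|\le e^{\gamma\operatorname{artanh}\varrho}\le e^{\gamma(\nu+1)}.$$
The Hankel matrix $(G_{k+l+1}\varrho^{k+l+1})_{k,l\ge0}$ is the coefficient matrix of
$$\frac{G(\varrho z)-G(\varrho w)}{z-w}=\varrho\,G(\varrho z)\,\Gamma_G(\varrho z,\varrho w).$$
By (K2), its norm is at most $\gamma e^{\gamma(\nu+1)}$.

Following Landau, let $c_k=\binom{2k}k4^{-k}$ be the Taylor coefficients of $(1-z)^{-1/2}$. They satisfy $\sum_{k+l=n}c_kc_l=1$, and $c_k^2\le1/(\pi k)$ for $k\ge1$. Pairing the Hankel matrix on both sides with $(c_k\varrho^k)_{k\ge0}$ gives $(G(s)-I)/\varrho$. Consequently,
$$\|G(s)-I\|\le\gamma e^{\gamma(\nu+1)}\sum_{k\ge0}c_k^2s^k\le\gamma e^{\gamma(\nu+1)}\Big(1+\frac\nu\pi\Big).$$
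Since $\gamma\le5/\log\tau$, we have $\gamma(\nu+1)=O((\log\tau)^{-1/2})$. Applying (13) to the $p$ pieces gives
$$\operatorname{dis}F(r\zeta)\le\gamma\Big(p+\frac{\log(4\tau)}\pi\Big)\Big(1+O\big((\log\tau)^{-1/2}\big)\Big),$$
with an absolute implied constant. Combining this with (18) proves (b). ∎

### A.3 Proof of Theorem 2

Lemma 1 gives $\eta\le h$ and $\bar\eta\le\bar h$. Let $K$ attain $\eta$, and suppose that $\operatorname{dis}F_K^{(i)}(\zeta)\le\phi<\pi/2$ for all $i$ and all $|\zeta|=1$. By (6) and Lemma 1,
$$m_i(K)\ge e^{-\phi}\cos\phi,\qquad q_i(K)\le e^{2\phi}\eta.\tag{19}$$
Thus $h\le\kappa(\phi)\eta$. The same argument applies to the barred quantities. Theorem 1(a) now proves (a).

Under either hypothesis of (b), Theorem 1 bounds the distortion by $\frac\pi2\sqrt\theta+o(1)$ as $\tau\to\infty$, uniformly over all collections. For the worst-case gap, this uses $\pi^4/4<25$. For large $\tau$, we may therefore take $\phi=\pi\theta^{1/4}/2$. The running time is established in Appendix B. ∎

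### A.4 Proof of Theorem 3

We first construct the task that encodes a binary choice.

**Lemma 2 (Two Near-Optimal Controllers with an Unstable Midpoint).** *Fix $\theta'>1$. For every sufficiently large integer $\tau$, there are a rational two-input task with horizon $\tau$ and $P_\star=\Sigma_0=I$, and rational gains $G^\circ$ and $D$, such that*
$$g(G^\circ\pm D)\le\theta'\eta_c(\tau),\qquad\bar g(G^\circ\pm D)\le\theta'\bar\eta_c(\tau),\qquad\det(I-A+BG^\circ)<0.$$

*Proof.* Fix $\omega\in(\pi/2,2)$ with $\omega^2<\theta'\pi^2/4$. All asymptotic notation refers to $\tau\to\infty$.

*Step 1: a slowly turning return difference.* Define the entire matrix function
$$\Phi(t)=\begin{bmatrix}\cos t&\sin t\\ t\cos t-\sin t&t\sin t+\cos t\end{bmatrix}.$$
Direct calculation gives $\Phi(0)=I$, $\det\Phi=1$, and
$$W(t):=\Phi(t)^{-1}\Phi'(t)=\begin{bmatrix}\cos t\\ \sin t\end{bmatrix}\begin{bmatrix}-\sin t&\cos t\end{bmatrix},\qquad\|W(t)\|_F=\cosh(2\operatorname{Im}t).$$
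Set
$$r=1-\frac{\log^3\tau}\tau,\qquad\Lambda=\log\frac1{1-r},\qquad t(z)=\frac\omega\Lambda\log\frac1{1-rz},\qquad F=\Phi\circ t.$$
Then $\Lambda=(1+o(1))\log\tau$ and $t(1)=\omega$. On the disc $|z|\le\varrho:=1+(1-r)/2$, we have $\operatorname{Re}(1-rz)\ge(1-r)/2$ and $|1-rz|\le2$. So for large $\tau$, we have $|t(z)|\le3$ and $|\operatorname{Im}t(z)|=O(1/\Lambda)$ on this disc. In particular, $F$ and $F^{-1}$ are bounded there by an absolute constant.

*Step 2: its kernel.* Taylor's theorem for $\Phi$ on $|t|\le3$ gives
$$\Gamma_F(z,w)=W(t(z))\,\Theta(z,w)+\Xi(z,w),$$
where
$$\Theta(z,w)=\frac{t(z)-t(w)}{z-w},\qquad\|\Xi(z,w)\|_F=O\Big(\frac{|t(z)-t(w)|^2}{|z-w|}\Big).$$
The coefficients of $\Theta$ are $\frac\omega\Lambda\frac{r^{j+k+1}}{j+k+1}$, so $\|[\Theta]\|_F^2\le\omega^2/\Lambda$. Hilbert's inequality states that the matrix $(1/(j+k+1))_{j,k\ge0}$ has norm $\pi$. Hence $\|[\Theta]\|\le\pi\omega/\Lambda$.

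To bound $\Xi$ on the torus, put $p=1-rz$, $p'=1-rw$, and $\lambda=\log p-\log p'$. Then $|\operatorname{Im}\lambda|\le\pi$ and
$$|z-w|^2\ge|p-p'|^2=4|pp'|\,|\sinh(\lambda/2)|^2.$$
The function $|\lambda|^4e^{|\operatorname{Re}\lambda|/2}/|\sinh(\lambda/2)|^2$ is bounded on this strip. Therefore, when $|p'|\le|p|$,
$$\|\Xi(z,w)\|_F^2=O\big(\Lambda^{-4}|p|^{-3/2}|p'|^{-1/2}\big).$$
For $|x|\le\pi$, we have $|1-re^{\mathrm ix}|\ge c\max\{|x|,1-r\}$ with an absolute $c>0$. So the integral of $|p'|^{-1/2}$ over those $w$ with $|p'|\le|p|$ is $O(|p|^{1/2})$, and the integral of $|p|^{-1}$ over $z$ is $O(\Lambda)$. The region $|p|\le|p'|$ is handled symmetrically. By (K1), $\|[\Xi]\|_F=O(\Lambda^{-3/2})$.

Since $\|W(t(z))\|_F=1+o(1)$ uniformly, (K1) and (K2) now give
$$\|[\Gamma_F]\|_F^2\le\frac{\omega^2+o(1)}{\log\tau},\qquad\|[\Gamma_F]\|^2\le\frac{\pi^2\omega^2+o(1)}{\log^2\tau}.\tag{20}$$

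*Step 3: truncation.* Let $n=\lfloor\tau/\log\tau\rfloor$. The $k$th Taylor coefficient of $F$ is real and has norm $O(\varrho^{-k})$. Moreover, $\varrho^{-n}=\exp(-(\tfrac12+o(1))\log^2\tau)$. Truncating and rounding therefore gives a polynomial
$$\tilde F(z)=I+\sum_{k=1}^n\tilde F_kz^k$$
with rational coefficients, such that $E=\tilde F-F$ satisfies $\sum_kk\|E_k\|_F\le1/\tau$. It is invertible on the closed unit disc, and
$$\Gamma_{\tilde F}(z,w)=\tilde F(z)^{-1}F(z)\,\Gamma_F(z,w)+\tilde F(z)^{-1}\frac{E(z)-E(w)}{z-w}.$$
Here $\tilde F^{-1}F=I+O(1/\tau)$, and the last term is $O(1/\tau)$, uniformly. So (20) holds for $\tilde F$. It also holds for $Z\tilde FZ$, where $Z=\operatorname{diag}(1,-1)$.

*Step 4: realization.* Let $a=1-1/\tau$. Let $S$ be the $n\times n$ shift, with $Se_k=e_{k+1}$ for $k<n$ and $Se_n=0$. Take
$$A=aS\otimes I_2,\quad B=ae_1\otimes I_2,\quad Q=I-A^\top A,\quad R=(1-a^2)I_2,\quad\Sigma_0=I.$$
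Since $B^\top A=0$, we have $P_\star=I$, $K_\star=0$, and $H=I$. Also $Q\succeq(1-a^2)I\succeq I/\tau$. A gain $G=[G_1\ \cdots\ G_n]$ has
$$F_G(z)=I+\sum_{k=1}^na^kG_kz^k.$$
Let the $k$th blocks of $G^\circ$ and $D$ be the diagonal and off-diagonal parts of $a^{-k}\tilde F_k$. Then $F_{G^\circ+D}=\tilde F$ and $F_{G^\circ-D}=Z\tilde FZ$. Both gains are stabilizing by (11).

For this task, $\mathcal C=[\operatorname{diag}(a,\dots,a^n)\otimes I_2,\ 0,\ \dots]$ and $a^{-n}=1+o(1)$. By (10) and (17), every stabilizing $G$ satisfies
$$g(G)\le a^{-2n}\|[\Gamma_{F_G}]\|_F^2,\qquad\bar g(G)\le a^{-2n}\|[\Gamma_{F_G}]\|^2.$$
The claimed gaps follow from (20) and the choice of $\omega$. Finally, $F_{G^\circ}$ is the diagonal part of $\tilde F$, and $\det(I-A)=1$. By (11),
$$\det(I-A+BG^\circ)=\cos\omega\,(\omega\sin\omega+\cos\omega)+O(1/\tau)<0.\qquad∎$$

The next lemma makes a small task act on selected directions of a larger state space. Consider a task $(A,B,Q,R)$ with horizon $\tau$, state dimension $d<d_x$, and $P_\star\succeq I$. Let $U\in\mathbb Q^{d_x\times d}$ have full column rank. Complete it to an invertible matrix $[U\ U']$ using standard basis vectors, and let $M$ be a positive integer. In the coordinates $x=U\xi+M^{-1}U'\xi'$, define the *embedding along $U$* by
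$$\xi_{t+1}=A\xi_t+Bu_t,\qquad\xi'_{t+1}=0,$$
with state cost $\operatorname{diag}(Q,I)$, input cost $R$, and identity initial covariance.

**Lemma 3 (Embedding).** *The embedded task has horizon $\tau$ and $\mu=1$. A gain $K$, written in the $x$ coordinates, stabilizes it if and only if $KU$ stabilizes the small task. In that case,*
$$g(K)\le\operatorname{tr}(P_{KU}-P_\star)+\epsilon,\qquad\bar g(K)\le\|P_{KU}-P_\star\|+\epsilon,$$
*where $P_{KU}$ and $P_\star$ refer to the small task and $\epsilon=M^{-2}\|K\|_F^2\,\|R+B^\top P_{KU}B\|$.*

*Proof.* In the coordinates $(\xi,\xi')$, the gain is $[KU,\ M^{-1}KU']$, the closed loop is block triangular, and the Riccati solution is $\operatorname{diag}(P_\star,I)\succeq I$. This gives the claims on the horizon, $\mu$, and stability. The excess cost matrix is positive semidefinite, with diagonal blocks
$$P_{KU}-P_\star\qquad\text{and}\qquad M^{-2}(KU')^\top(R+B^\top P_{KU}B)KU'.$$
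Its trace is the sum of their traces, and its norm is at most the sum of their norms. ∎

**Constraint tasks.** For $\alpha\in\mathbb Q$ and $b\in\mathbb Q^2\setminus\{0\}$, consider the scalar task
$$(A,B,Q,R)=(\alpha,\ b^\top,\ 1,\ M^{-2}I_2).$$
Deadbeat control shows that $1\le P_\star\le1+\alpha^2/(M\|b\|)^2$. So this task has horizon $2$ once $M\ge|\alpha|/\|b\|$. Embed it along a vector $U$, and let $\lambda=\alpha-b^\top KU$. Then $K$ is stabilizing exactly when $|\lambda|<1$, and in that case
$$P_{KU}-P_\star\le\frac{\lambda^2+M^{-2}\|KU\|^2}{1-\lambda^2}.\tag{21}$$

**The reduction.** We use the following theorem of [14]. *For every fixed $k\ge1$, given a $(2k+1)$-uniform hypergraph, it is NP-hard to distinguish whether some $\pm1$ coloring of the vertices has sum $\pm1$ on every edge, or every $\pm1$ coloring leaves a monochromatic edge.*

Fix $\theta'\in(1,\theta)$, and take the task and the gains $G^\circ,D\in\mathbb Q^{2\times2n}$ of Lemma 2. A Schur-stable real matrix $A_G$ has $\det(I-A_G)>0$. By continuity, there is a rational $\delta>0$ such that every gain $G$ with
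$$\max_{j,l}|G_{jl}-G^\circ_{jl}|\le\delta\big(1+2\max_{j,l}|D_{jl}|\big)\tag{22}$$
is destabilizing. Choose $k$ so large that $\lambda_0=1/(\delta(2k+1))$ satisfies
$$\lambda_0<1,\qquad\frac{\lambda_0^2}{1-\lambda_0^2}\le\min\{\eta_c(\tau),\bar\eta_c(\tau)\}.$$
All these objects depend only on $\theta$ and $\tau$.

Given a $(2k+1)$-uniform hypergraph with vertex set $\mathcal V$, let $d_x=(2n+1)|\mathcal V|$. Split a gain $K\in\mathbb R^{2\times d_x}$ into a block $K_v\in\mathbb R^{2\times2n}$ and a column $(s_{v1},s_{v2})^\top$ for each vertex $v$. For each $v$, embed the task of Lemma 2 so that $KU=K_v$. Add one constraint task for each of the following inequalities:
$$|s_{v1}-s_{v2}|<\delta\qquad\text{for each }v,\tag{23}$$
$$|(K_v)_{jl}-G^\circ_{jl}-s_{vj}D_{jl}|<\delta\qquad\text{for each }v,j,l,\tag{24}$$
$$\Big|\frac1{2k+1}\sum_{v\in e}s_{v1}\Big|<\delta\qquad\text{for each edge }e.\tag{25}$$
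Each inequality involves a single column or a single row of $K$. Hence it has the form $|\alpha-b^\top KU|<1$, where $\alpha$, $b$, and the nonzero entries of $U$ come from a fixed finite set. Take $M=C|\mathcal V|$, with a large integer $C=C(\theta,\tau)$. The collection is rational, is built in polynomial time, and has horizon $\tau$ and $\mu_i=1$.

**A balanced coloring gives case (i).** Let $\chi$ be a coloring with all edge sums equal to $\pm1$. Set $K_v=G^\circ+\chi_vD$ and $s_{v1}=s_{v2}=\chi_v$. Then $\|K\|_F^2=O(|\mathcal V|)$. The closed-loop pole $\lambda$ is $0$ for (23) and (24), and $\pm\lambda_0$ for (25). By Lemmas 2 and 3 and (21), every task satisfies
$$g_i(K)\le\theta'\eta_c(\tau)+O(|\mathcal V|/M^2),\qquad\bar g_i(K)\le\theta'\bar\eta_c(\tau)+O(|\mathcal V|/M^2).$$
The implied constants depend only on $\theta$ and $\tau$. Thus case (i) holds when $C$ is large.

**A stabilizing controller gives a proper coloring.** Let $K\in\mathcal K_{\mathrm{stab}}$. Then (23)–(25) hold. If $|s_{v1}|<\delta$ for some $v$, then $|s_{v2}|<2\delta$ by (23), and (24) shows that $K_v$ satisfies (22). This contradicts stability of the task for $v$. So $|s_{v1}|\ge\delta$ for all $v$. By (25), the coloring $v\mapsto\operatorname{sign}s_{v1}$ has no monochromatic edge. Hence, if every coloring leaves a monochromatic edge, case (ii) holds. This proves Theorem 3. ∎

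For the last claim of Remark 1, let $N_0$ be the number of tasks above, and take $\tau$ so large that $\theta\eta_c(\tau)\le1$. Repeat a task of type (23) until there are $N\ge(N_0+1)^{1/c}$ tasks, and replace $M$ by $MN$. This leaves $\mathcal K_{\mathrm{stab}}$ unchanged. Under a balanced coloring, the copies have total gap $O(|\mathcal V|/(M^2N))\le1$. Thus $\varepsilon_0\le N_0+1\le N^c$.

### A.5 Proof of Theorem 4

We first show that a single LQR cost is strongly convex up to gaps of order $1/\log\tau$.

**Lemma 4 (Convexity Near the Optimum).** *Consider a task with horizon $\tau$, and write $|E|_\star^2=q(K_\star+E)$.*

*(a) If $g(K)\le1/(64\ell^2)$, then $q(K)\le\frac43g(K)$.*

*(b) If $q(K)\le1/(36\ell^2)$, then $K$ is stabilizing, $g(K)\le\frac{36}{25}q(K)$, and $\nabla^2g(K)[E,E]\ge\frac14|E|_\star^2$ for all $E$.*

*Proof.* In (a), Theorem 1(a) bounds the distortion by $\frac87\ell\sqrt{g(K)}\le\frac17$. The claim follows from (6), Lemma 1, and $e^{2/7}<4/3$.

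For (b), let
$$G_E(z)=zE(I-zA_\star)^{-1}B,\qquad T_E(z)=E(I-zA_\star)^{-1}\Sigma^{1/2}.$$
By Lemma 1, $g(K_\star+tE)=t^2|E|_\star^2(1+o(1))$ as $t\downarrow0$. Apply Theorem 1(a) and the second bound in (6) to $F_{K_\star+tE}=I+tG_E$. Dividing by $t$ and letting $t\downarrow0$ gives
$$\|G_E\|_\infty\le\ell\,|E|_\star.$$
Thus $\|F_K-I\|_\infty\le1/6$ and $m(K)\ge5/6$. Lemma 1 gives the first two claims.

Let $\|\cdot\|_2$ be the Frobenius $L^2$ norm on the circle, with normalized measure. Then $\|T_E\|_2=|E|_\star$. By (12), $g(K)=\|X\|_2^2$ for $X=F_K^{-1}T_\Delta$, and $\|X\|_2\le1/(5\ell)$. Differentiating $F_KX=T_\Delta$ twice in a direction $E$ with $|E|_\star=1$ gives
$$F_KX'=T_E-G_EX,\qquad F_KX''=-2G_EX'.$$
Hence $\|X'\|_2\ge\frac67\cdot\frac45=\frac{24}{35}$ and $\|X''\|_2\le\frac{12}5\ell\|X'\|_2$. It follows that
$$\nabla^2g(K)[E,E]\ge2\|X'\|_2^2-2\|X\|_2\|X''\|_2\ge2\cdot\frac{24}{35}\Big(\frac{24}{35}-\frac{12}{25}\Big)>\frac14.\qquad∎$$

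By Lemma 4(b), the compact convex set $\mathcal E$ lies in $\mathcal K_{\mathrm{stab}}$. In the original coordinates,
$$q_i(K_\star^{(i)}+E)\ge\lambda_{\min}(R^{(i)})\lambda_{\min}(\Sigma_0^{(i)})\|E\|_F^2/\mu_i,$$
so each $g_i$ is $\sigma$-strongly convex on $\mathcal E$. The Hessian of $\mathcal J_\beta$ is a convex combination of their Hessians plus a positive semidefinite term. Hence $\mathcal J_\beta$ is also $\sigma$-strongly convex on $\mathcal E$.

Let $\mathcal S=\{K\in\mathcal K_{\mathrm{stab}}:\mathcal J_\beta(K)\le\mathcal J_\beta(K_0)\}$. We claim that $\max_ig_i\le\frac52\varepsilon_\beta$ on all of $\mathcal S$.

For $\beta=0$, apply Lemma 4(a) at a minimizer of $\sum_ig_i$. By the choice of $K_0$, this gives $\sum_iq_i(K_0)\le\frac43\varepsilon_0$. Thus $K_0\in\mathcal E$, and Lemma 4(b) gives $\sum_ig_i(K_0)\le\frac{48}{25}\varepsilon_0$. The claim follows.

For $\beta>0$, put $b=\beta^{-1}\log N$. We have $\mathcal J_\beta\le\max_ig_i\le\mathcal J_\beta+b$, and likewise for $\mathcal Q_\beta$. Applying Lemma 4(a) at a controller attaining $\eta$ gives $\max_iq_i(K_0)\le\frac43\eta+b$. Again $K_0\in\mathcal E$. By Lemma 4(b), every $K\in\mathcal S$ satisfies
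$$\max_ig_i(K)\le\frac{36}{25}\Big(\frac43\eta+b\Big)+b\le\frac52\varepsilon_\beta.$$

Since $\frac52\varepsilon_\beta\le1/(64\ell^2)$, Lemma 4(a) gives $q_i\le1/(48\ell^2)$ on $\mathcal S$. So $\mathcal S$ lies in the interior of $\mathcal E$. Strong convexity now yields a unique global minimizer $K_\infty$. We have $\sum_ig_i(K_\infty)=\varepsilon_0$ if $\beta=0$, and $\mathcal J_\beta(K_\infty)\le\eta$ if $\beta>0$. In both cases, $\max_ig_i(K_\infty)\le\varepsilon_\beta$.

Suppose that $K_n\in\mathcal S$. As long as the segment from $K_n$ toward $K_{n+1}$ stays in $\mathcal E$, the descent lemma keeps it in $\mathcal S$. It therefore never reaches the boundary of $\mathcal E$. Hence $K_{n+1}\in\mathcal S$ and
$$\mathcal J_\beta(K_{n+1})\le\mathcal J_\beta(K_n)-\frac\alpha2\|\nabla\mathcal J_\beta(K_n)\|_F^2.$$
Strong convexity gives $\|\nabla\mathcal J_\beta(K_n)\|_F^2\ge2\sigma(\mathcal J_\beta(K_n)-\mathcal J_\beta(K_\infty))$. The stated rate follows. ∎

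## B Computation of Phase-Based Task Heterogeneity

We prove the running time in Theorem 2(b). The argument for the worst-case gap is identical. For $t\ge0$, define the convex function
$$\Psi_t(K)=\max_i\Big(\sqrt{q_i(K)}-t\,m_i(K)\Big).$$
By Lemma 1, $\Psi_t(K)<0$ implies $K\in\mathcal K_{\mathrm{stab}}$ and $\max_ig_i(K)<t^2$.

**Evaluation.** Fix a task. The optimal cost matrix $P_k$ of the $k$-step problem is rational and is obtained from a linear system of polynomial size. The Riccati map is monotone and concave, fixes $P_\star$, and sends $0$ to $Q\succeq P_\star/\tau$. Induction gives
$$\big(1-(1-1/\tau)^k\big)P_\star\preceq P_k\preceq P_\star.$$
So $p$ bits of $P_\star$ can be computed in time polynomial in the input length, $\tau$, and $p$.

The formulas for $q$, $\bar q$, and $m$ invert only $H$, $P_\star$, $I-\zeta A_\star$, and the Lyapunov operator of $A_\star$, and divide by $\mu$. We have
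$$H\succeq R,\qquad Q\preceq P_\star\preceq\tau Q,\qquad A_\star^\top P_\star A_\star\preceq(1-1/\tau)P_\star.$$
Thus the logarithms of the norms of these inverses are polynomially bounded, and polynomially many extra bits of $P_\star$ suffice.

It remains to evaluate the minimum over the circle. The inequality $m(K)\ge c$ is equivalent to
$$\operatorname{Re}\big(H+\zeta H\Delta(I-\zeta A_\star)^{-1}B\big)-cH\succeq0\qquad\text{for all }|\zeta|=1.$$
Replace $P_\star$ by its rational approximation and parametrize the circle rationally. The condition becomes a set of sign conditions on the coefficients of a characteristic polynomial. These coefficients are univariate rational functions of polynomial size, so Sturm sequences decide the condition in polynomial time. Bisection on $c$ evaluates $m(K)$. Hence $\Psi_t$ can be evaluated to $p$ bits in polynomial time.

**Minimization.** A convex function with such an evaluation oracle can be minimized over a ball, to accuracy $2^{-p}$, in time polynomial in $p$, the dimension, and the encoding length of the radius [16, Theorem 4.3.13].

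Let $K$ attain $\eta$, and take $\tau_\theta$ so large that $\eta\le1$. By (10), $\Delta^\top H\Delta\preceq P_\star$ for each task. So $K$ lies in a known ball whose radius has polynomial encoding length. Put
$$\phi=\pi\theta^{1/4}/2,\qquad m_0=e^{-\phi}\cos\phi,\qquad t_0=\sqrt{C_\theta\eta}.$$
By (19), $\Psi_t(K)\le-(t-t_0)m_0$ for $t\ge t_0$. Hence, whenever $t\ge t_0+\varepsilon'$, minimizing and evaluating $\Psi_t$ to accuracy $\varepsilon'm_0/4$ produces a rational gain at which $\Psi_t$ is verified to be negative.

Bisection on $t\in[0,\sqrt{C_\theta}+1]$ therefore finds such a gain with $t\le t_0+2\varepsilon'$. Taking $\varepsilon'\le\varepsilon/(4\sqrt{C_\theta}+4)$ gives $t^2\le C_\theta\eta+\varepsilon$, as required. ∎
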